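# Sharp Bounds on the Gain from Gradient Inequalities for Quadratic Unconstrained Binary Optimization: Perturbed Maximum Cut Instances and Centered Random Cost Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Mallach recently strengthened linear relaxations of Quadratic Unconstrained Binary Optimization by the gradient inequalities of a convex quadratic underestimator. For Maximum Cut instances and the triangle relaxation, he proved that this gains nothing over the better of the two separate bounds. We extend this theorem in two ways. For every objective $x^\top Ax+b^\top x$ and every complement-invariant relaxation, the gain is at most $\frac12\|Ae+b\|_1$, where $e$ is the all-ones vector. This quantity vanishes for Maximum Cut, and the constant is optimal. Our main result concerns the triangle relaxation, the underestimator of the QCR method, and matrices $A$ with independent entries from a fixed bounded distribution with mean zero and positive variance. With high probability, the largest gain over *all* vectors $b$ is $\Theta(\log^4 n)$, and the gain is exactly zero until $\|Ae+b\|_1$ reaches a threshold of order $\Theta(n^2/\log n)$.

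## 1 Introduction

In Quadratic Unconstrained Binary Optimization (QUBO), one minimizes $\gamma(x):=x^\top Ax+b^\top x$ over $x\in\{0,1\}^n$ for a symmetric matrix $A$ and a vector $b$. Exact methods depend on good lower bounds. Two standard sources are linear programming (LP) relaxations of the Boolean Quadric Polytope [12] and convex quadratic programming (QP) relaxations, such as the one of the Quadratic Convex Reformulation (QCR) method [2].

Mallach [10] combines the two by adding the gradient inequalities of the convex underestimator to the LP. We call the amount by which this hybrid bound exceeds the larger of the LP and QP bounds its *gain*. The main theorem of [10] (Theorem 3 there) states that the gain is zero for the triangle relaxation if $Ae=0$ and $b=0$, as is the case for Maximum Cut. Its proof rests on the symmetry $x\mapsto e-x$, which is lost under an arbitrarily small change of $b$ or a single branching step. For other instances, [10] reports positive gains in experiments, and leaves open how closely the hybrid bound approaches the semidefinite programming (SDP) bound with triangle inequalities.

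In this paper, we bound the gain without symmetry. We measure the distance of an instance from Maximum Cut by its *imbalance* $h:=Ae+b$. Theorem 1 shows that the gain is at most $\frac12\|h\|_1$ for every instance, every diagonal convexification and every complement-invariant relaxation. The case $h=0$ contains Mallach's theorem. The constant is optimal, and in the worst case an arbitrarily small imbalance produces a gain.

Our main result, Theorem 2, shows that centered random matrices behave very differently. Let the entries of $A$ above the diagonal be drawn independently from a fixed bounded distribution with mean zero and positive variance. Use the QCR underestimator, and the McCormick relaxation strengthened by any valid inequalities on a bounded number of variables each, such as the triangle inequalities. Then, with probability tending to one,

- the gain is $O(\log^4 n)$ simultaneously for all $b\in\mathbb R^n$,
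- the gain is exactly zero for all $b$ with $\|h\|_1\le c_1n^2/\log n$, for a constant $c_1>0$, and
- both orders of magnitude are best possible.

For comparison, $\|Ae\|_1=O(n^{3/2})$. Mallach's identity thus extends from a subspace of codimension $n$ to almost all instances of this model with bounded coefficients. It also persists through linearly many branching steps.

Section 2 fixes the notation and discusses related work. The two theorems are proved in Section 3. Section 4 derives consequences and shows that the mean-zero assumption cannot simply be dropped, and Section 5 concludes.

## 2 Preliminaries and Related Work

We assume that $A$ has zero diagonal. Moving the diagonal into $b$ changes neither $h$ nor any bound considered below, and Maximum Cut instances are then exactly those with $h=0$. For $x\in[0,1]^n$ and a symmetric matrix $X$, we write
$$z:=x-\tfrac12e,\qquad C:=X-xx^\top,\qquad v_i:=x_i(1-x_i),\qquad \tau_i:=\min\{x_i,1-x_i\}.$$
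Note that $v_i\le\tau_i\le2v_i$. We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $a^-:=\max\{-a,0\}$. Index sets as subscripts select submatrices, and a single subscript selects rows.

### 2.1 Convex Quadratic Relaxations

A *diagonal convexification* is given by a vector $u$ with $Q:=A+\mathrm{Diag}(u)\succeq0$, which implies $u\ge0$. Its underestimator is
$$f(x):=\gamma(x)-\sum_iu_iv_i=f(\tfrac12e)+h^\top z+z^\top Qz,\tag{1}$$
and its bound is $f^*_{\rm QP}:=\min_{x\in[0,1]^n}f(x)$. Relaxations that use several such convexifications at once are studied in [6, 11].

### 2.2 Linear Relaxations

The linearized objective is $g(x,X):=\langle A,X\rangle+b^\top x$. Whenever $\mathrm{diag}(X)=x$, we have
$$g(x,X)=\gamma(x)+\langle A,C\rangle=f(x)+\langle Q,C\rangle.\tag{2}$$
The polytope $P_{\rm Lin}$ is defined by $\mathrm{diag}(X)=x\in[0,1]^n$ and the McCormick inequalities $\max\{0,x_i+x_l-1\}\le X_{il}\le\min\{x_i,x_l\}$. The set $P_{\rm Tr}$ is defined by the triangle inequalities
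$$X_{il}+X_{ip}-X_{lp}\le x_i,\qquad x_i+x_l+x_p-X_{il}-X_{ip}-X_{lp}\le1$$
for distinct $i,l,p$.

A *relaxation* is a compact convex set $P\subseteq P_{\rm Lin}$ that contains $(x,xx^\top)$ for all binary $x$. It is *complement-invariant* if it is closed under replacing $x$ by $e-x$ while keeping $C$ fixed. For $k\ge2$, it is *$k$-local* if it contains every $(x,X)$ whose restriction to each set of at most $k$ indices consists of the first and second moments of some random binary vector. Adding valid inequalities on at most $k$ indices each to $P_{\rm Lin}$ gives a $k$-local relaxation. In particular, $P_{\rm Lin}\cap P_{\rm Tr}$ is $3$-local, and it is also complement-invariant.

Since $f$ is convex, the gradient inequalities $g(x,X)\ge f(y)+\nabla f(y)^\top(x-y)$, $y\in[0,1]^n$, are together equivalent to $g(x,X)\ge f(x)$. The LP bound, the hybrid bound and the gain are therefore
$$g^*_P:=\min_Pg,\qquad g^*_{\nabla+P}:=\min\{g(x,X):(x,X)\in P,\ g(x,X)\ge f(x)\},$$
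$$\Delta:=g^*_{\nabla+P}-\max\{g^*_P,f^*_{\rm QP}\}\ \ge\ 0.$$

Local linear relaxations are known to be weak on dense random instances [1, 4, 13]. This does not decide whether $\Delta=0$, since the gain can be positive even when $g^*_P$ is far below $f^*_{\rm QP}$. The proof of Theorem 2(iv) gives such an instance.

### 2.3 Semidefinite Relaxations

The elementary SDP minimizes $g$ subject to $\mathrm{diag}(X)=x$ and $C\succeq0$. Its dual maximizes $\inf_{x\in\mathbb R^n}f(x)$ over all diagonal convexifications. The SDP has a compact feasible set and a strictly feasible point, so both optima are attained and equal. A dual optimum $u$ is called the *QCR vector* [2]. Its uniqueness is classical, cf. [5], and is part of Lemma 2.

Günlük et al. [7] recover the SDP bound by cuts supported on the sparsity pattern of the instance. Watanabe et al. [15] characterize the graphs for which the semidefinite constraint strengthens the linear relaxation of bilinear terms. These results concern the entire semidefinite constraint. By (2), the hybrid bound retains only its consequence $\langle Q,C\rangle\ge0$.

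## 3 The Gain from Gradient Inequalities

We first reduce the hybrid bound to a comparison of two functions on the hypercube. We then treat arbitrary instances, and finally random cost matrices.

### 3.1 Comparing the Two Underestimators

For a relaxation $P$, let $\ell(x):=\min\{g(x,X):(x,X)\in P\}$.

**Lemma 1.** *We have $g^*_{\nabla+P}=\min_{x\in[0,1]^n}\max\{\ell(x),f(x)\}$.*

*Proof.* For fixed $x$, the values $g(x,X)$ with $(x,X)\in P$ form an interval with left endpoint $\ell(x)$. The moments of independent binary variables with means $x_i$ show that this interval contains $\gamma(x)\ge f(x)$. Its smallest element that is at least $f(x)$ is thus $\max\{\ell(x),f(x)\}$. □

**Lemma 2.** *Let $u$ be a diagonal convexification and let $(x,X)$ be feasible for the SDP. Both are optimal if and only if*
$$2Qz+h=0\quad\text{and}\quad QC=0.\tag{3}$$
*In this case, $f^*_{\rm QP}=f(x)=g(x,X)$, and*
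$$u_i=-4(AC)_{ii}+(1-2x_i)(2Ax+b)_i,\qquad e^\top u\le n\|A\|+\|h\|_1.\tag{4}$$
*In particular, the QCR vector is unique.*

*Proof.* By (2), the duality gap vanishes if and only if $x$ minimizes $f$ on $\mathbb R^n$ and $\langle Q,C\rangle=0$. This is (3). The matrix $Y:=C+zz^\top\succeq0$ has all diagonal entries equal to $\frac14$, and (3) gives $QY=-\frac12hz^\top$. Hence $u_i=-4(AY)_{ii}-2h_iz_i$. Rearranging gives the identity in (4), and summing over $i$ gives the inequality. □

**Lemma 3.** *Let $x\in[0,1]^n$, and put $\xi_i:=1$ if $x_i\ge\frac12$ and $\xi_i:=-1$ otherwise. If $P$ is $k$-local, then*
$$\ell(x)\le\gamma(x)-\frac1k\sum_{i<l}(\xi_i\xi_lA_{il})^-\min\{v_i,v_l\}.\tag{5}$$
*If all $|A_{il}|\le1$, then every relaxation satisfies*
$$\ell(x)\ge\gamma(x)-2\sum_ii\,\tau_i.\tag{6}$$

*Proof.* Two binary variables with means $\tau_i\le\tau_l$ can have any covariance between $0$ and $\tau_i(1-\tau_l)\ge\frac12\min\{v_i,v_l\}$. By complementing, two binary variables with means $x_i,x_l$ can have covariance $\frac12\xi_i\xi_l\min\{v_i,v_l\}$.

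Define $X$ by $\mathrm{diag}(X)=x$, by $C_{il}:=\frac1{2k}\xi_i\xi_l\min\{v_i,v_l\}$ if $\xi_i\xi_lA_{il}<0$, and by $C_{il}:=0$ for all other $i\ne l$. On a set of at most $k$ indices, take a uniformly random maximum matching and thin it so that each pair occurs with probability exactly $1/k$. Couple the matched pairs with $\xi_i\xi_lA_{il}<0$ as above, and make everything else independent. The resulting moments are those prescribed by $(x,X)$. Thus $(x,X)\in P$, and (2) gives (5).

The McCormick inequalities imply $|C_{il}|\le\tau_i$. Applying this for $l<i$ in (2) gives (6). □

### 3.2 Arbitrary Instances

The upper bound in the next theorem is a quantitative form of the symmetrization argument in [10].

**Theorem 1.** *For every instance, every diagonal convexification and every complement-invariant relaxation, $\Delta\le\frac12\|h\|_1$. For the QCR vector, moreover,*
$$g^*_{\nabla+P}\le\max\left\{g^*_P+\tfrac12\|h\|_1,\ f^*_{\rm QP}+\tfrac14\|h\|_1\right\}.\tag{7}$$
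*None of these constants can be decreased, even for $n=8$, $P=P_{\rm Lin}\cap P_{\rm Tr}$ and the QCR vector.*

*Proof.* By (2), the midpoint of $(x,X)\in P$ and its complement has objective value $g(x,X)-h^\top z$. Hence $\ell(\frac12e)\le g^*_P+\frac12\|h\|_1$. Evaluating (1) at a minimizer of $f$ gives $f(\frac12e)\le f^*_{\rm QP}+\frac12\|h\|_1$. For the QCR vector and an SDP optimum, (1) and (3) give
$$f(\tfrac12e)=f^*_{\rm QP}-\tfrac12h^\top z\le f^*_{\rm QP}+\tfrac14\|h\|_1.\tag{8}$$
Both upper bounds now follow from Lemma 1.

For sharpness, let $\kappa\in\{0,1\}$ and $\varepsilon\downarrow0$. Take a triangle with weights $w_{12}=20$ and $w_{13}=w_{23}=30$, and a disjoint $K_5$ on $\{4,\dots,8\}$ with all weights $w:=3+\kappa\varepsilon$. With $y_{il}:=x_i+x_l-2X_{il}$, consider
$$g(x,X)=\varepsilon x_1-\sum_{i<l}w_{il}y_{il}.$$
Here $A_{il}=w_{il}$ and $h=(\varepsilon,0,\dots,0)^\top$.

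On $P$, we have $y_{il}\le1$, and the $y$-values of any triangle sum to at most $2$. The weighted triangle therefore contributes at most $60$ to the sum, with equality only if $y_{13}=y_{23}=1$. The $K_5$ contributes at most $\frac{20}3w$. Both values are attained with $(x_1,x_2,x_3)=(0,0,1)$, and $x_i=\frac12$, $X_{il}=\frac16$ on the $K_5$.

In the SDP, $x_i=\frac12(1+a_0^\top a_i)$ and $y_{il}=\frac12(1-a_i^\top a_l)$ for arbitrary unit vectors $a_0,\dots,a_8$. The two contributions are
$$\tfrac{245}4-\tfrac54\|2a_1+2a_2+3a_3\|^2\qquad\text{and}\qquad\tfrac w4\left(25-\|a_4+\dots+a_8\|^2\right).$$
Both norms can vanish, and $a_0=-a_1$ gives $x_1=0$. Together with (8), this shows
$$g^*_P=-80-\tfrac{20}3\kappa\varepsilon,\qquad f^*_{\rm QP}=-80-\tfrac{25}4\kappa\varepsilon,\qquad f(\tfrac12e)=f^*_{\rm QP}+\tfrac\varepsilon4.$$

Let $(x^\varepsilon,X^\varepsilon)$ attain $g^*_{\nabla+P}$. We claim that $x_1^\varepsilon\to\frac12$. The QCR vectors are bounded by (4), so it suffices to consider a subsequence along which $(x^\varepsilon,X^\varepsilon,Q)$ converges to some $(x^0,X^0,Q^0)$. By (7), both $g(x^\varepsilon,X^\varepsilon)$ and $f(x^\varepsilon)$ tend to $-80$. The first limit forces $y^0_{13}=y^0_{23}=1$, so the McCormick inequalities give $(z^0_1,z^0_2,z^0_3)=(s,s,-s)$ for some $s$. The second limit and (1) give $Q^0z^0=0$. If $s\ne0$, then $Q^0_{11}=Q^0_{22}=10$ while $Q^0_{12}=20$, contradicting $Q^0\succeq0$. This proves the claim.

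Now $g(x^\varepsilon,X^\varepsilon)\ge g^*_P+\varepsilon x_1^\varepsilon$ and $f(x^\varepsilon)\ge f(\frac12e)+\varepsilon z_1^\varepsilon$. Hence (7) is an equality up to $o(\varepsilon)$. For $\kappa=0$, we obtain $\Delta=(\frac12-o(1))\|h\|_1$, and the first term of (7) exceeds the second by $\varepsilon/4$. For $\kappa=1$, the second exceeds the first by $\varepsilon/12$. □

### 3.3 Properties of Random Cost Matrices

Fix a distribution $\nu$ on $[-1,1]$ with mean zero and variance $\sigma^2>0$. Other bounded ranges are covered by scaling, and an atom at zero models a fixed density below one. From now on, the $A_{il}$ with $i<l$ are independent with distribution $\nu$. We write $\lambda:=\ln n$, assume that $n$ is large, and use "w.h.p." for "with probability tending to one".

The next lemma consists of standard estimates. Property (R3) is proved by the argument used for nearly sparse vectors in [9].

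**Lemma 4.** *There are constants $K\ge1$, $0<\alpha\le\sigma/8$ and $0<\eta\le\frac16$, depending only on $\nu$, such that w.h.p. the following hold.*

- **(R1)** *$\|A\|\le K\sqrt n$, and $\|A_{TT}\|\le K\sqrt{|T|\lambda}$ for all index sets $T$.*
- **(R2)** *$\sum_{i<l,\ i,l\in T}(\xi_i\xi_lA_{il})^-\ge\alpha|T|^2$ whenever $|T|\ge K\lambda$ and $\xi\in\{\pm1\}^T$.*
- **(R3)** *$\|A_{IT}\,y\|\ge\alpha\sqrt n\,\|y\|$ for all $y$ and all disjoint $I,T$ with $|T|\le\eta n$ and $|I|\ge(1-3\eta)n$.*

*Proof.* For a unit vector $y$, Hoeffding's inequality gives $\Pr(|y^\top Ay|>s)\le2\exp(-s^2/4)$. A $\frac14$-net of the sphere then gives
$$\Pr(\|A_{TT}\|>2s)\le2\cdot9^{|T|}\exp(-s^2/4).$$
Applying this to the full index set, and to the at most $n^t$ sets of each size $t$, yields (R1).

The summands in (R2) are independent, lie in $[0,1]$, and have mean $a:=\frac12\mathbb E|A_{12}|>0$. For $|T|=t$, their sum is below $\frac a2\binom t2$ with probability at most $\exp(-\frac{a^2}2\binom t2)$. There are at most $(2n)^t$ pairs $(T,\xi)$, so (R2) holds if $K$ is large and $\alpha\le a/8$.

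For (R3), fix $I$, $T$ and a unit vector $y$. The entries of $A_{IT}y$ are independent, with second moment $\sigma^2$ and fourth moment at most $3$. By the Paley–Zygmund inequality, each has square at least $\sigma^2/2$ with probability at least $p:=\sigma^4/12$. Put $\beta:=\sigma\sqrt{p/32}$. As $|I|\ge n/2$, Chernoff's bound gives $\|A_{IT}y\|\ge2\beta\sqrt n$ except with probability $\exp(-pn/16)$. Let $y$ range over a $(\beta/K)$-net of size at most $(3K/\beta)^{|T|}$. The number of triples $(I,T,y)$ is $\exp(O(\eta\ln(1/\eta))\,n)$, so the union bound succeeds for small $\eta$. Using $\|A\|\le K\sqrt n$ to pass from the net to the sphere gives (R3) for $\alpha\le\beta$. □

These properties do not depend on the numbering of the indices. For a vector $d\ge0$, define
$$\Sigma_0(d):=\sum_id_i,\qquad\Sigma_1(d):=\sum_ii\,d_i.$$
If all $d_i\le1$, then
$$\Sigma_0(d)^2=\sum_id_i\Big(d_i+2\sum_{l<i}d_l\Big)\le2\Sigma_1(d).\tag{9}$$
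The following estimate uses a dyadic decomposition, a device familiar from spectral graph theory, see e.g. [3].

**Lemma 5.** *Assume (R1). Let the elements of an index set $V$ be numbered $1,\dots,|V|$ in any order, and let $Y\succeq0$ be indexed by $V$ with diagonal $d$. Then*
$$|\langle A_{VV},Y\rangle|\le4K\lambda\sqrt{\Sigma_0(d)\Sigma_1(d)}.$$

*Proof.* Write $Y=UU^\top$, and let $B_a:=\{i\in V:2^a\le i<2^{a+1}\}$. By (R1) for the indices below $2^{a+1}$, the terms $A_{il}Y_{il}$ with $\max\{i,l\}\in B_a$ have a sum of absolute value at most
$$2K\sqrt{2^{a+1}\lambda}\,\|U\|_F\,\|U_{B_a}\|_F.$$
There are at most $2\lambda$ nonempty blocks, so Cauchy–Schwarz gives $\sum_a2^{a/2}\|U_{B_a}\|_F\le\sqrt{2\lambda\Sigma_1(d)}$. Finally, $\|U\|_F^2=\Sigma_0(d)$. □

Our lower bounds need a vector for which Lemma 5 is tight up to a constant. Let $\Lambda\ge1$ be a constant, and put
$$\delta:=\frac{\alpha^2}{480},\quad\Gamma:=\delta^2\lambda^4,\quad j:=\lceil\delta\lambda^2\rceil,\quad m:=\lceil\Lambda\lambda^2\rceil,\quad J:=\{1,\dots,j\},\quad M:=\{j+1,\dots,m\}.$$

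**Lemma 6.** *W.h.p., the indices $m+1,\dots,n$ can be renumbered such that the following hold.*

*(a) There is a vector $\psi\in[0,1]^n$ with $\psi_M=0$, $\|\psi\|^2\le2\delta\lambda^2$ and $\psi^\top A\psi+10\sum_ii\,\psi_i^2\le-4\Gamma$.*

*(b) Every matrix $U$ with $n$ rows satisfies $\|(AU)_M\|_F^2\le O(\lambda)\sum_i\max\{i,m\}\|U_i\|^2$.*

*Proof.* For $i>m$, let $r_i:=\sum_{l\in J}A_{il}$. Renumber these indices by nondecreasing $r_i$.

(a) Split $J$ into $q:=\lfloor\lambda/6\rfloor$ groups of size at least $j/(2q)$. These sizes tend to infinity. By the central limit theorem, the sum of a fixed row over one group is at most $-\frac\sigma2\sqrt{j/(2q)}$ with probability at least $\frac14$. Before the renumbering, the independent events $r_i\le-\alpha\sqrt{j\lambda}$ therefore have probability at least $4^{-q}\ge n^{-1/4}$ each. So w.h.p., after the renumbering, this inequality holds on $N:=\{m+1,\dots,m+\lceil\sqrt n\,\rceil\}$.

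Set $\psi_i:=1$ on $J$, $\psi_i:=\alpha\sqrt{j\lambda}/(10i)$ on $N$, and $\psi_i:=0$ elsewhere. The sum $H:=\sum_{i\in N}1/i$ lies in $[\lambda/3,\lambda]$. We have $\psi\in[0,1]^n$, $\sum_{i\in N}\psi_i^2\le\lambda$ and $\sum_{i\in N}i\psi_i^2=O(\lambda^4)$. This gives the bound on $\|\psi\|^2$, and Lemma 5 gives $|\psi_N^\top A_{NN}\psi_N|=O(\lambda^{7/2})$. Hence
$$\psi^\top A\psi+10\sum_ii\psi_i^2\le11j^2-\tfrac{\alpha^2}5j\lambda H+\tfrac{\alpha^2}{10}j\lambda H+O(\lambda^{7/2})\le(11-16+o(1))\,\Gamma.$$

(b) The renumbering depends only on entries with an index in $J$. The entries $A_{il}$ with $i\in M$ and $l>m$ thus remain independent with distribution $\nu$. For $a\ge0$, let $B_a:=\{l\le n:2^am<l\le2^{a+1}m\}$. Hoeffding's inequality and $\frac14$-nets on both sides give $\|A_{MB_a}\|=O(\sqrt{2^am})$ except with probability $\exp(-m)$. W.h.p., this holds for all of the at most $2\lambda$ blocks. By (R1), the block formed by the rows $M$ and the first $m$ columns has norm at most $K\sqrt{m\lambda}$. Summing over the column blocks and applying Cauchy–Schwarz gives (b). □

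### 3.4 The Gain for Random Cost Matrices

We prove the upper bounds for all principal submatrices at once. The idea behind part (b) is that the equation $QC=0$ forces the fractionality of the SDP solution to spread over many variables. This is related in spirit to eigenvector delocalization [14], but here the diagonal of $Q$ may depend on $A$.

**Proposition 1.** *Assume (R1)–(R3). Consider an instance with matrix $A_{VV}$, for any index set $V$, and any linear term. Use its QCR vector and a $k$-local relaxation, for any $k\ge2$.*

*(a) We have $g^*_{\nabla+P}\le f^*_{\rm QP}+(6K\lambda)^4(k/\alpha)^3$.*

*(b) We have $g^*_{\nabla+P}=f^*_{\rm QP}$ if $|V|\ge(1-\eta)n$ and the imbalance $h$ of the instance satisfies*
$$\rho:=n^{3/2}+\|h\|_1\le\frac{\alpha^2\eta^{3/2}}{12K^2}\cdot\frac{n^2}{k\lambda}.$$

*Proof.* Let $(x,X)$ be an SDP optimum. Since $f(x)=f^*_{\rm QP}$, by Lemma 1 it suffices to bound $\ell(x)-f^*_{\rm QP}$ from above. Number $V$ such that $v_1\ge v_2\ge\dots$, put $v_{|V|+1}:=0$, and abbreviate $\Sigma_0:=\Sigma_0(v)$ and $\Sigma_1:=\Sigma_1(v)$. By (R2), the sum in (5) equals
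$$\sum_s(v_s-v_{s+1})\sum_{i<l\le s}(\xi_i\xi_lA_{il})^-\ \ge\ \alpha\sum_s(v_s-v_{s+1})\,s(s-K\lambda)\ \ge\ \alpha(\Sigma_1-K\lambda\Sigma_0).$$
On the other hand, $f^*_{\rm QP}=\gamma(x)+\langle A_{VV},C\rangle$, where $C\succeq0$ has diagonal $v$. Lemma 5 and $\Sigma_0\le\Sigma_1$ now give
$$\ell(x)-f^*_{\rm QP}\le5K\lambda\sqrt{\Sigma_0\Sigma_1}-\frac\alpha k\Sigma_1.\tag{10}$$

(a) By (9), the right-hand side of (10) is at most $6K\lambda\Sigma_1^{3/4}-\frac\alpha k\Sigma_1$. This is positive only if $\Sigma_1^{1/4}<6K\lambda k/\alpha$, which gives the claim.

(b) By (4), $e^\top u\le K\rho$. So at most $\eta n$ entries of $u$ exceed $t:=K\rho/(\eta n)$, and $t\ge K\sqrt n$. Let
$$T:=\{1,\dots,\lfloor\eta n\rfloor\},\qquad R:=V\setminus T,\qquad I:=\{i\in R:u_i\le t\}.$$
Then $|I|\ge(1-3\eta)n$. Write $C=UU^\top$. By (3) we have $QU=0$, and the rows $I$ of this equation read
$$A_{IT}U_T=-A_{IR}U_R-\mathrm{Diag}(u_I)U_I.$$
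Applying (R3) to each column on the left and (R1) on the right yields $\alpha\sqrt n\,\|U_T\|_F\le2t\|U_R\|_F$. Every index in $R$ exceeds $\eta n$, so $\|U_R\|_F^2\le\Sigma_1/(\eta n)$. Therefore
$$\Sigma_0=\|U_T\|_F^2+\|U_R\|_F^2\le\frac{5t^2}{\alpha^2n}\cdot\frac{\Sigma_1}{\eta n}=\frac{5K^2\rho^2}{\alpha^2\eta^3n^4}\Sigma_1\le\Big(\frac{\alpha}{5Kk\lambda}\Big)^2\Sigma_1.$$
Thus the right-hand side of (10) is nonpositive. □

We can now determine the order of the largest gain and of the smallest imbalance that permits a gain.

**Theorem 2.** *Fix $k\ge2$ and a distribution $\nu$ on $[-1,1]$ with mean zero and positive variance. There are constants $c_1,c_2>0$ such that w.h.p. the random matrix $A$ has the following properties, for every $k$-local relaxation $P$ and with $f$ given by the QCR vector of $(A,b)$.*

1. *[(i)] For every $b\in\mathbb R^n$, we have $\Delta\le g^*_{\nabla+P}-f^*_{\rm QP}\le c_2\ln^4n$.*
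2. *[(ii)] For every $b$ with $\|Ae+b\|_1\le c_1n^2/\ln n$, we have $g^*_{\nabla+P}=\max\{g^*_P,f^*_{\rm QP}\}=f^*_{\rm QP}$.*
3. *[(iii)] For some $b$, we have $\Delta\ge c_1\ln^4n$.*
4. *[(iv)] For some $b$ with $\|Ae+b\|_1\le c_2n^2/\ln n$, we have $\Delta>0$.*

*In particular, this holds for $P=P_{\rm Lin}\cap P_{\rm Tr}$.*

*Proof.* Parts (i) and (ii) follow from Lemma 4 and Proposition 1. For the other two parts, put $\mu:=\alpha/(16k)$ and $\Lambda:=50K^2/\mu^2$, and use the numbering and the vector $\psi$ of Lemma 6.

**Part (iii).** Let $b_i:=\mu m$ for $i\in M$ and $b_i:=4i$ otherwise. We will show that a low LP value requires much mass on $M$, and that $f$ charges for this mass.

*The QP bound.* Choose $\bar x_i\le\frac12$ with $\bar x_i(1-\bar x_i)=\psi_i^2/4$, and let $\bar X:=\bar x\bar x^\top+\frac14\psi\psi^\top$. This point is feasible for the SDP. It has $\bar x_i\le\psi_i^2/2$, $b^\top\bar x=4\Sigma_1(\bar x)$ and $\bar x^\top A\bar x\le\Sigma_1(\bar x)$. By Lemma 6(a),
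$$f^*_{\rm QP}\le5\Sigma_1(\bar x)+\tfrac14\psi^\top A\psi\le-\Gamma.$$
Now let $(x,X)$ be an SDP optimum. We have $b_i\ge\mu i$ for all $i$, and $X\succeq0$ has diagonal $x$. Lemma 5 and (9) give $0\ge f^*_{\rm QP}\ge\mu\Sigma_1(x)-5K\lambda\Sigma_1(x)^{3/4}$. Hence
$$\Sigma_1(x)\le(5K\lambda/\mu)^4,\qquad f^*_{\rm QP}\ge-(5K\lambda)^4/\mu^3\ge-\tfrac14\mu m^2.\tag{11}$$

*The LP bound.* Apply (5) to the vector that equals $\frac12$ on $M$ and $0$ elsewhere. By (R1), (R2) and $|M|\ge m/2$,
$$g^*_P\le\tfrac12\mu m^2+\tfrac14Km\sqrt{m\lambda}-\frac{\alpha m^2}{16k}=-(\tfrac12-o(1))\mu m^2<f^*_{\rm QP}.$$
Thus $\Delta=g^*_{\nabla+P}-f^*_{\rm QP}$.

*The hybrid bound.* Let $(x',X')$ attain $g^*_{\nabla+P}$. If its value is at least $-\Gamma/2$, then $\Delta\ge\Gamma/2$ and we are done. Otherwise, $0\le X'_{il}\le x'_i$ gives
$$-\tfrac12\Gamma>g(x',X')\ge\sum_i(b_i-2i)x_i'\ge2\sum_{i\notin M}i\,x'_i-2m\sum_{i\in M}x'_i.$$
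It follows that
$$\sum_{i\in M}x_i'\ge\frac{\Gamma}{4m},\qquad\Sigma_1(x')\le2m^2.\tag{12}$$
Let $x''$ arise from $x'$ by setting the coordinates in $M$ to zero.

If a matrix $W$ has rows of norm at most $1$ and $\sum_ii\|W_i\|^2=O(\lambda^4)$, then Lemma 6(b) gives
$$\sum_{i\in M}\|(AW)_i\|\le\sqrt m\,\|(AW)_M\|_F=O(\lambda^{7/2}).$$
By (11) and (12), this applies to the vectors $x$, $x'$ and $x''$. It also applies to a factor $U$ of $X-xx^\top=UU^\top$, because $\|U_i\|^2\le x_i$. By (4), $u_i\le b_i+4\|(AU)_i\|+2|(Ax)_i|$, and therefore
$$\sum_{i\in M}\max\{u_i-\mu m,0\}=O(\lambda^{7/2}).$$
Using these estimates, Cauchy–Schwarz and (12), we obtain
$$\begin{aligned}f(x')-f(x'')&=(x'-x'')^\top A(x'+x'')+\sum_{i\in M}\big(\mu m\,x_i'-u_ix_i'(1-x_i')\big)\\&\ge\mu m\sum_{i\in M}(x_i')^2-O(\lambda^{7/2})\ \ge\ \frac{\mu\Gamma^2}{16m^2}-O(\lambda^{7/2})=\Omega(\lambda^4).\end{aligned}$$
Since $g^*_{\nabla+P}\ge f(x')$ and $f(x'')\ge f^*_{\rm QP}$, part (iii) follows.

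**Part (iv).** Here we prescribe the QCR vector first and derive $b$ from it.

*The convexification.* Let
$$t:=\frac{7K}{\sqrt{\eta\delta}}\cdot\frac n\lambda,\qquad w_i:=\min\{4i,t\},\qquad B:=\{i:4i>t\},$$
and let $-\theta$ be the smallest eigenvalue of $A+\mathrm{Diag}(w)$. Lemma 6(a) and (R1) give $2\delta\lambda^2\le\theta\le K\sqrt n$.

Start with $u:=w+\theta e$, so that $Q$ is positive semidefinite and singular. While $\dim\ker Q\ge2$, add $1$ to an entry $u_i$ such that some kernel vector is nonzero in coordinate $i$. This intersects the kernel with the $i$-th coordinate hyperplane. It lowers the dimension by exactly one, and no index is used twice. In the end, $\ker Q$ is spanned by a unit vector $y$, and $w_i+\theta\le u_i\le w_i+\theta+1$.

From $u_iy_i=-(Ay)_i$, we get $\|y_B\|^2\le K^2n/t^2$. Moreover, $Ay$ vanishes outside the support of $y$, so by (R3) this support has more than $\eta n$ elements. Only $o(n)$ of them lie outside $B$. Let $p,q\in B$ index the two nonzero entries of $y_B$ of smallest absolute value, and put $\omega:=\max\{|y_p|,|y_q|\}$. At least $\eta n/2$ entries of $y_B$ have absolute value at least $\omega$, so
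$$\omega^2\le2K^2/(\eta t^2).$$

*The instance.* Choose $x$ with $v_i=y_i^2/4$ for all $i$, selecting the roots such that $z_py_p\ge0$ and $z_qy_q\le0$. Put
$$X:=xx^\top+\tfrac14yy^\top,\qquad h:=-2Qz,\qquad b:=h-Ae.$$
Then (3) holds, so $u$ is the QCR vector of $(A,b)$. Moreover,
$$\|h\|_1\le2\|Az\|_1+e^\top u=O(n^2/\lambda).$$
By (5) and (R2), $g^*_P\le\gamma(\frac12e)-\alpha n^2/(4k)$. By (1) and (8), $f^*_{\rm QP}\ge\gamma(\frac12e)-\frac14e^\top u-\frac14\|h\|_1$. Hence $g^*_P<f^*_{\rm QP}$. By Lemma 1, it remains to show that $\ell(x')>f(x')$ for every minimizer $x'$ of $f$ on $[0,1]^n$.

*The minimizers of $f$.* Every minimizer has the form $x'=x+sy$. We have $y_i^2/4\le\tau_i\le y_i^2/2$, so the box constraints in the coordinates $p$ and $q$ force $|s|\le\omega/2$. Thus $|sy_i|\le y_i^2/8+\omega^2/2$, and the values $\tau_i'$ belonging to $x'$ satisfy
$$\tfrac18y_i^2-\tfrac12\omega^2\le\tau'_i\le y_i^2+\tfrac12\omega^2.$$
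By (1), (6) and $n\omega^2=o(1)$,
$$\begin{aligned}\ell(x')-f(x')&\ge\sum_i\big(\tfrac12u_i-2i\big)\tau_i'\ \ge\ \frac\theta2\sum_i\tau_i'-2n\sum_{i\in B}\tau_i'\\&\ge\big(\tfrac18-o(1)\big)\delta\lambda^2-\frac{4K^2n^2}{\eta t^2}=\big(\tfrac18-\tfrac4{49}-o(1)\big)\delta\lambda^2>0.\end{aligned}$$
This proves (iv). □

## 4 Consequences and Limits

Throughout this section, $P=P_{\rm Lin}\cap P_{\rm Tr}$ and $f$ is given by the QCR vector, as in the experiments of [10].

**Corollary 1.** *Let $A$ be as in Theorem 2. There is a constant $c_3>0$ such that w.h.p. the following holds for all $b$ with $\|b\|_1\le c_3n^2/\ln n$, including the Maximum Cut case $b=-Ae$. If the QCR vector is recomputed for each subproblem, then the gain is zero after fixing any set of at most $\eta n$ variables to any binary values. After fixing any number of variables, it is $O(\ln^4n)$.*

*Proof.* Let $F$ be the set of fixed variables and $V$ its complement. The subproblem has matrix $A_{VV}$ and imbalance $h_V+A_{VF}(2x_F-e)$. By (R1), $\|Ae\|_1\le Kn^{3/2}$, and the imbalance has $\ell_1$-norm at most $\|b\|_1+2Kn^{3/2}$. Now apply Proposition 1. □

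The corollary covers random instances of the Billionnet–Elloumi type [2], which have symmetric coefficient ranges and a fixed density. Small positive gains are reported for such instances with $n=150$ in [10, Table 2]. As $n$ grows, the probability of any gain tends to zero.

The absence of a gain does not mean that the linear constraints add nothing to the SDP. The next result addresses the question of [10] on the distance to the strengthened SDP bound.

**Proposition 2.** *Let $A$ be as in Theorem 2. W.h.p. there is a vector $b$ for which the optimal value is $0$ and the SDP with McCormick inequalities is exact, whereas $g^*_{\nabla+P}=f^*_{\rm QP}\le-\Omega(n)$.*

*Proof.* Let $s:=\lfloor\alpha^2\sqrt n/(160K)\rfloor$, $T:=\{1,\dots,s\}$ and $R:=\{s+1,\dots,n\}$. Put $b_i:=2s$ on $T$ and $b_i:=2s+K\sqrt n$ on $R$. If $(x,X)\in P_{\rm Lin}$ and $X\succeq0$, then
$$\langle A,X\rangle\ge-K\sqrt n\sum_{i\in R}x_i-2s\sum_ix_i=-b^\top x.$$
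So the strengthened SDP has the value $0=\gamma(0)$.

The vector $r:=A_{RT}e$ has $|r_i|\le s$, and $\|r\|^2\ge\alpha^2ns$ by (R3). Set $\varphi_T:=e$ and $\varphi_R:=-r/(10K\sqrt n)$. Take $x_i\le\frac12$ with $v_i=\varphi_i^2/4$, and $X:=xx^\top+\frac14\varphi\varphi^\top$. Since $x_i\le\varphi_i^2/2$,
$$f^*_{\rm QP}\le g(x,X)\le2s^2+(3s+2K\sqrt n)\sum_{i\in R}x_i-\frac{\|r\|^2}{20K\sqrt n}\le2s^2-\frac{\|r\|^2}{40K\sqrt n}\le-2s^2.$$
As $\|h\|_1=O(n^{3/2})$, Theorem 2(ii) applies. □

The large gains in [10, Table 1] occur for instances from [8] with nonnegative off-diagonal entries. For such matrices, the conclusion of Theorem 2(i) can fail.

**Proposition 3.** *Let $n$ be even, let the $A_{il}$, $i<l$, be independent and uniform on $\{0,1\}$, and let $b=-e$. Then w.h.p. $\Delta=\Omega(n)$.*

*Proof.* The point with $x=\frac13e$ and zero off-diagonal entries of $X$ shows $g^*_P\le-n/3$.

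For $i=1,\dots,n/2$ in turn, choose signs $\xi_{2i}=-\xi_{2i-1}$ such that $\xi_{2i}D_i\le0$, where $D_i:=\sum_{l\le2i-2}(A_{2i,l}-A_{2i-1,l})\xi_l$. By symmetry, the $D_i$ are independent. They satisfy $\mathbb E|D_i|=\Theta(\sqrt{i-1})$ and $\mathbb ED_i^2=i-1$. Chebyshev's inequality gives $\xi^\top A\xi\le-\Omega(n^{3/2})$ w.h.p. The SDP point with $x=se$ and $C=s(1-s)\xi\xi^\top$ has value at most $s^2n^2+s(1-s)\xi^\top A\xi$. Taking $s$ to be a small multiple of $n^{-1/2}$ gives $f^*_{\rm QP}\le-\Omega(n)$.

By (R1) for $A-\frac12(ee^\top-I)$, w.h.p. every $Y\succeq0$ satisfies
$$\langle A,Y\rangle\ge\tfrac12e^\top Ye-O(\sqrt n)\,\mathrm{tr}(Y).\tag{13}$$
An SDP optimum $(x,X)$ has nonpositive value and $e^\top Xe\ge(e^\top x)^2$, so (13) gives $e^\top x=O(\sqrt n)$. Summing the identity in (4) and applying (13) to $C$ then gives $e^\top u=O(n^{3/2})$. A point $(x',X')$ attaining the hybrid bound has $f(x')\le0$. By (1) and (13) for $Y=x'x'^\top$, we get $e^\top x'=O(n^{3/4})$. As $A$ and $X'$ are entrywise nonnegative, $g^*_{\nabla+P}\ge-e^\top x'\ge-O(n^{3/4})$. □

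## 5 Conclusion

Mallach's identity for Maximum Cut is the case $h=0$ of a sharp inequality that holds for all QUBO instances. For centered random cost matrices, the QCR underestimator and local relaxations, the identity survives up to an imbalance of order $n^2/\log n$, and no linear term yields a gain beyond order $\log^4n$. Both orders are optimal.

Theorem 2 is asymptotic, and we have not optimized its constants. It does not cover densities that tend to zero or distributions with nonzero mean. In particular, the largest imbalance up to which the identity persists for unweighted random graphs remains open.

## References

[1] D. Avis and J. Umemoto. Stronger linear programming relaxations of max-cut. *Mathematical Programming*, 97:451–469, 2003.

[2] A. Billionnet and S. Elloumi. Using a mixed integer quadratic programming solver for the unconstrained quadratic 0-1 problem. *Mathematical Programming*, 109:55–68, 2007.

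[3] Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26:495–519, 2006.

[4] N. Boland, S. S. Dey, T. Kalinowski, M. Molinaro, and F. Rigterink. Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions. *Mathematical Programming*, 162:523–535, 2017.

[5] C. Delorme and S. Poljak. Laplacian eigenvalues and the maximum cut problem. *Mathematical Programming*, 62:557–574, 1993.

[6] H. Dong. Relaxing nonconvex quadratic functions by multiple adaptive diagonal perturbations. arXiv:1403.5317, 2014.

[7] O. Günlük, P. Jünger, J. Linderoth, A. Lodi, and J. Luedtke. Sparse cuts for the positive semidefinite cone. arXiv:2603.09864, 2026.

[8] F. Glover, G. A. Kochenberger, and B. Alidaee. Adaptive memory tabu search for binary quadratic programs. *Management Science*, 44:336–345, 1998.

[9] A. E. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics*, 195:491–523, 2005.

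[10] S. Mallach. Sparsity-preserving integration of convex curvature information into linear relaxations for quadratic unconstrained binary optimization. Preprint, August 2026.

[11] C. J. Nohra, A. U. Raghunathan, and N. V. Sahinidis. SDP-quality bounds via convex quadratic relaxations for global optimization of mixed-integer quadratic programs. arXiv:2106.13721, 2021.

[12] M. Padberg. The boolean quadric polytope: Some characteristics, facets and relatives. *Mathematical Programming*, 45:139–172, 1989.

[13] S. Poljak and Zs. Tuza. The expected relative error of the polyhedral approximation of the max-cut problem. *Operations Research Letters*, 16:191–198, 1994.

[14] M. Rudelson and R. Vershynin. No-gaps delocalization for general random matrices. arXiv:1506.04012, 2015.

[15] H. Watanabe, T. Sato, K. Nakata, and K. Kobayashi. Forest characterization of when SDP-RLT strengthens RLT for bilinear terms. arXiv:2610.27727, 2026.
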